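# Local search at a rising price for integral submodular cover with submodular cost

Claude

*Autonomous unpublished manuscript*

**Abstract** Wan, Du, Pardalos and Wu proved that the greedy algorithm has ratio $\rho H(\gamma)$ for minimum submodular cover with submodular cost. Here the coverage function $f$ is integer-valued, $\gamma$ is its largest singleton value, $H$ is the harmonic function and $\rho$ is the curvature of the cost. For an explicitly listed ground set and an integer-valued $f$ given by a value oracle, we obtain the ratio $\rho(H(\gamma)-\sigma(\gamma)+\varepsilon)$ in deterministic polynomial time. The saving $\sigma(\gamma)$ is an explicit sum, larger than $1/42$ for every $\gamma\ge2$ and larger than $1/12$ for $\gamma\ge100$. The degree of the running time does not depend on $\gamma$. For linear costs, this improves Wolsey's ratio $H(\gamma)$ by the same amount.

**Keywords** Minimum submodular cover · Submodular cost · Local search · Matroid exchange

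## 1 Introduction

Let $E$ be a finite set. A real function $f$ on $2^E$ is a *polymatroid function* if $f(\emptyset)=0$, $f(X)\le f(Y)$ whenever $X\subseteq Y$, and
$$f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)\qquad(X,Y\subseteq E).$$
A set $X$ with $f(X)=f(E)$ is a *cover*. Given polymatroid functions $f$ and $c$, the problem *Minimum Submodular Cover with Submodular Cost* (MSC/SC) asks for a cover $X$ minimizing $c(X)$. We assume that $E$ is listed explicitly, that the singleton costs $c(e)$ are rational, and that $f$ is nonzero, integer-valued and given by a value oracle. Put
$$\gamma=\max_{e\in E}f(e),\qquad H(k)=\sum_{n=1}^k\frac1n,\qquad \rho=\min_{S\text{ an optimal cover}}\frac{\sum_{e\in S}c(e)}{c(S)},$$
with $\rho=1$ if the optimum is zero.

For linear $c$ we have $\rho=1$, and Wolsey [18] showed that the greedy algorithm has ratio $H(\gamma)$. Wan, Du, Pardalos and Wu [17] extended this to $\rho H(\gamma)$ for submodular $c$. Later work treats other curvature parameters [10], the integer lattice [14] and inexact oracles [3].

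Better ratios are known in special cases. With unit costs, Duh and Fürer [4] obtained $H(\gamma)-1/2$ for set cover, and Fujito [6] carried a saving of $1/6$ over to polymatroids. For weighted set cover, Hassin and Levin [9] saved $\Omega(1/\gamma^8)$, and Gupta, Lee and Li [8] saved $\Omega(\log^2\gamma/\gamma)$ in time exponential in $\gamma$. Both of these savings vanish as $\gamma$ grows. We know of no published ratio below $H(\gamma)$ for general integer-valued $f$ with arbitrary linear costs. On the other side, a ratio of $\ln\gamma-O(\ln\ln\gamma)$ is NP-hard to achieve even for set cover [16].

Our algorithm works with copies of the elements of $E$. A set of copies is *independent* if, for every $X\subseteq E$, it contains at most $f(X)$ copies of elements of $X$. On any finite collection of copies this defines a matroid [5, 12], in which a set $Z$ has rank
$$\min_{X\subseteq E}\bigl(f(X)+\text{the number of copies in }Z\text{ of elements outside }X\bigr).$$
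The *nullity* of $Z$ is $|Z|$ minus its rank.

A *block* $B$ consists of $n_B$ copies of one element $e$, where $1\le n_B\le\gamma$, and has cost $c_B=c(e)$. Different blocks use different copies, possibly of the same element. The independence and nullity of a family of blocks refer to its union.

At a *price* $\lambda>0$, a block of size $n$ and cost $z$ has *profit*
$$\pi_\lambda(n,z)=\max\left\{\frac n2\lambda-\frac{5n+1}{2(5n+3)}z,\ \ \frac{n+1}2\lambda-\frac{5n+1}{2(5n-2)}z,\ \ n\lambda-z\right\}.\tag{1}$$
We write $\pi_\lambda(B)=\pi_\lambda(n_B,c_B)$. The third term alone would make a block profitable at the price $z/n$, where the greedy algorithm would buy it. The other two terms make it profitable earlier. A block $B$ is

- of *type I* if $\pi_\lambda(B)\le\lambda/5$;
- of *type II* if $\lambda/5<\pi_\lambda(B)\le2\lambda/5$;
- *old* otherwise.

Blocks of types I and II are *young*. The *deficit* of an independent family $\mathcal B$ is
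$$D_\lambda(\mathcal B)=\Bigl(f(E)-\sum_{B\in\mathcal B}n_B\Bigr)+\sum_{B\text{ of type I}}\frac{n_B}2+\sum_{B\text{ of type II}}\frac{n_B-1}2 .\tag{2}$$
It is nonnegative, and it counts about half the coverage of a young block as still missing.

The algorithm changes $\mathcal B$ by two kinds of *moves*.

- An *exchange* deletes at most five blocks and adds at most two, leaving an independent family. Its *gain* is the increase in total profit.
- An *insertion* adds one block $N$ that is independent together with the old blocks. Its *gain* is $\pi_\lambda(N)-\frac25\lambda\nu$, where $\nu$ is the nullity of $\mathcal B\cup\{N\}$. As long as the family is dependent, a young block of $\mathcal B$ whose deletion lowers the nullity is then deleted.

In an insertion every circuit meets a young block of $\mathcal B$, so a suitable block always exists. At most $\nu$ blocks are deleted, each of profit at most $2\lambda/5$. Hence every move raises the total profit by at least its gain. Table 1 gives the algorithm, which has an accuracy parameter $0<\delta\le1$.

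**Table 1** Rising-price local search

| Step | Algorithm RLS |
|---|---|
| 1 | Find the least $L\ge0$ such that $S_0=\{e:c(e)\le L\}$ is a cover. If $L=0$, output $S_0$ and stop. |
| 2 | Set $\tau\leftarrow\delta L/(3\lvert E\rvert)$, $\lambda\leftarrow\tau/\gamma$ and $\mathcal B\leftarrow\emptyset$. |
| 3 | While some move has gain greater than $\tau$ at price $\lambda$, perform it. |
| 4 | If $D_\lambda(\mathcal B)>0$, set $\lambda\leftarrow(1+\delta)\lambda$ and return to Step 3. |
| 5 | Output the set $X$ of elements that have a copy in $\mathcal B$. |

Define
$$\sigma(k)=\sum_{n=1}^k\frac{5(n-1)}{n(5n-2)(5n+3)}.$$
This function is increasing. Direct evaluation gives $\sigma(2)=5/208>1/42$, $\sigma(5)>1/20$ and $\sigma(100)>1/12$, and the limit is $0.0860\ldots$. We prove two results.

1. Under the assumptions above, RLS is a polynomial-time $\rho(H(\gamma)-\sigma(\gamma)+\varepsilon)$-approximation for MSC/SC. No representation of $f$ and no bound on $\gamma$ is needed.
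2. The same method lowers the ratio $2H(\Delta)$, obtained in [17] for a power assignment problem in graphs of maximum degree $\Delta$, to $2(H(\Delta)-\sigma(\Delta)+\varepsilon)$.

Several ingredients come from earlier work. Withdrawing greedy choices appears in [9], and local search on a modified covering objective in [8]. Sharing the cost of one deletion among several additions is a standard device in weighted set packing [1, 2, 15]. Lee, Sviridenko and Vondrák [11] used multiple basis exchanges to analyze local search in matroids, and Singer and Thiery [13] run a local search while a threshold moves. What we add is the price-dependent profit (1) and the bound on the deficit (2) at a local optimum.

## 2 Integral submodular cover

This section proves the main theorem. We use the following exchange theorem of Greene and Magnanti [7].

> If $J$ and $Y$ are bases of a matroid and $J$ is partitioned into $J_1,\dots,J_p$, then $Y$ has a partition $Y_1,\dots,Y_p$ such that $(J\setminus J_i)\cup Y_i$ is a base for every $i$.

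**Theorem 2.1** *Let $f$ be integer-valued and given by a value oracle, and let $0<\varepsilon\le1$ be rational. With $\delta=\varepsilon/(3\lceil\log_2 2\gamma\rceil)$, Algorithm RLS outputs a cover $X$ such that*
$$c(X)\le\bigl(H(\gamma)-\sigma(\gamma)+\varepsilon\bigr)\sum_{e\in S}c(e)$$
*for every cover $S$. In particular, it is a $\rho(H(\gamma)-\sigma(\gamma)+\varepsilon)$-approximation. Its running time is polynomial in $|E|$, $1/\varepsilon$, $\log\gamma$ and the encoding length of $\varepsilon$ and the singleton costs.*

*Proof* If $L=0$, the output has cost zero, so assume $L>0$. We first record some properties of the profit. Put
$$a_n=\frac{5n+1}{n(5n+3)},\qquad b_n=\frac{5(5n+1)}{(5n-2)(5n+3)}.$$
The first term of (1) attains the maximum for $\lambda\le b_nz$, the second for $b_nz\le\lambda\le z/(n-2/5)$, and the third for larger $\lambda$. At the prices $a_nz$, $b_nz$ and $z/(n-2/5)$, the profit equals $0$, $\lambda/5$ and $2\lambda/5$ respectively. All slopes in $\lambda$ are at least $1/2$, so
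$$\begin{aligned}
\pi_\lambda(n,z)\le0&\iff\lambda\le a_nz,\\
\pi_\lambda(n,z)\le\lambda/5&\iff\lambda\le b_nz,\\
\pi_\lambda(n,z)\le2\lambda/5&\iff\lambda\le z/(n-2/5).
\end{aligned}\tag{3}$$
Thus the profits of type I, type II and old blocks are given by the first, second and third terms of (1), respectively. In each term the coefficient of $-z$ exceeds $1/3$, so
$$\pi_\lambda(n,z+3\tau)\le\pi_\lambda(n,z)-\tau.\tag{4}$$

Since $1/a_n=n+\frac{2n}{5n+1}$ and $1/b_n=n-\frac{6}{5(5n+1)}$, we have
$$n-\frac25<\frac1{b_n}<n<\frac1{a_n}<n+\frac25.\tag{5}$$
Hence the sequence defined by $t_{2n-1}=b_n$ and $t_{2n}=a_n$ is decreasing. Moreover,
$$\frac{a_n+b_n}2=\frac{25n^2-1}{n(5n-2)(5n+3)}=\frac1n-\frac{5(n-1)}{n(5n-2)(5n+3)}.$$
Writing $R(k)=H(k)-\sigma(k)$, we obtain
$$\frac12\sum_{m=1}^{2k}t_m=R(k).\tag{6}$$
In particular, $R$ is increasing.

For $e\in E$ and $\lambda\ge0$, put
$$z_e=c(e)+3\tau,\qquad m_e(\lambda)=\bigl|\{m:1\le m\le2f(e),\ \lambda\le t_mz_e\}\bigr|.$$
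Define the potential
$$\Phi_\lambda(\mathcal B)=\lambda f(E)-\sum_{B\in\mathcal B}\pi_\lambda(B).$$
It is nonnegative for independent $\mathcal B$, because $\pi_\lambda(B)\le n_B\lambda$ and $\sum_Bn_B\le f(E)$. We make three claims, where $S$ is an arbitrary cover.

1. If no move has gain greater than $\tau$, then $2D_\lambda(\mathcal B)\le\sum_{e\in S}m_e(\lambda)$.
2. At any time after Step 2, if $M$ moves have been performed, then
$$\Phi_\lambda(\mathcal B)+M\tau\le(1+\delta)^2R(\gamma)\sum_{e\in S}c(e).$$
3. A move of gain greater than $\tau$, if one exists, can be found in time polynomial in $|\mathcal B|$, $|E|$ and the encoding length of the numbers involved.

**The first claim.** Let $I$ be the union of the old blocks and $J$ the union of the young blocks. For each $e\in S$, take a set $K_e$ of $f(e)$ new copies of $e$, and let $K=\bigcup_{e\in S}K_e$. We work in the matroid on $I\cup J\cup K$. For every $Q\subseteq E$,
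$$f(Q)+\sum_{e\in S\setminus Q}f(e)\ge f(S)=f(E).$$
By the rank formula, $K$ and the whole matroid therefore both have rank $f(E)$.

Choose $U\subseteq K$ so that $I\cup J\cup U$ is a base. Then choose $Y\subseteq K\setminus U$ so that $I\cup U\cup Y$ is a base. After contracting $I\cup U$, both $J$ and $Y$ are bases. The Greene–Magnanti theorem gives a partition of $Y$ into sets $Y_B$, one for each young block $B$, such that
$$I\cup U\cup(J\setminus B)\cup Y_B\quad\text{is a base.}\tag{7}$$

For $e\in S$, let
$$u_e=|U\cap K_e|,\qquad r_e=|Y\cap K_e|,\qquad N_e=(U\cup Y)\cap K_e .$$
Then $|N_e|=u_e+r_e\le f(e)$. Let $q$ be the number of type II blocks. Since $|Y|=|J|$, equation (2) gives
$$2D_\lambda(\mathcal B)=2|U|+|Y|-q=\sum_{e\in S}(2u_e+r_e)-q.\tag{8}$$

Call $e\in S$ *heavy* if $1\le r_e\le3$ and
$$\pi_\lambda(u_e+r_e,c(e))>\frac{2r_e-1}5\lambda+\tau.$$
We show that
$$2u_e\le m_e(\lambda)\quad\text{for every }e\in S,\tag{9}$$
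$$2u_e+r_e\le m_e(\lambda)\quad\text{if }e\text{ is not heavy},\tag{10}$$
$$\sum_{e\text{ heavy}}r_e\le q.\tag{11}$$
Together with (8), these prove the claim. As $(t_m)$ is decreasing, an integer $m$ with $1\le m\le2f(e)$ satisfies $m\le m_e(\lambda)$ as soon as $\lambda\le t_mz_e$.

For (9), we may assume $u_e\ge1$. Adding the block $U\cap K_e$ and deleting nothing is an exchange, so $\pi_\lambda(u_e,c(e))\le\tau$. By (4) and (3), $\lambda\le a_{u_e}z_e=t_{2u_e}z_e$, as required.

For (10), write $u=u_e$ and $r=r_e$. The case $r=0$ is (9). There are three other cases.

- If $r=1$, then (4) gives $\pi_\lambda(u+1,z_e)\le\lambda/5$. By (3), $\lambda\le b_{u+1}z_e=t_{2u+1}z_e$.
- If $r\in\{2,3\}$, then (1) and (4) give $(u+r)\lambda-z_e\le(2r-1)\lambda/5$. So $z_e/\lambda\ge u+7/5$ when $r=2$, and $z_e/\lambda\ge u+2$ when $r=3$.
- If $r\ge4$, consider the insertion of $N_e$. It is allowed because $I\cup N_e$ is independent. The nullity of $I\cup J\cup N_e$ is at most $r$, because $I\cup J\cup U$ is independent. The gain is at most $\tau$, so (1) and (4) give $(u+r)\lambda-z_e\le2r\lambda/5$. Hence $z_e/\lambda\ge u+3r/5$.

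In the last two cases, we have
$$\frac{z_e}\lambda\ge\begin{cases}u+\dfrac r2+\dfrac25&\text{if }r\text{ is even},\\[2mm] u+\dfrac{r+1}2&\text{if }r\text{ is odd}.\end{cases}$$
By (5), the right side exceeds $1/t_{2u+r}$. This proves (10).

For (11), fix a young block $B$ and put $y_e=|Y_B\cap K_e|$. Let $T$ be a set of one or two heavy elements, each with $y_e\ge1$. Delete $B$ and add the blocks $N_e$ for $e\in T$. By (7), the resulting family has nullity at most
$$\sum_{e\in T}(r_e-y_e)\le4.$$
The old blocks and the added blocks are independent together, since they lie in $I\cup U\cup Y$. So, as in an insertion, deleting at most $\sum_{e\in T}(r_e-y_e)$ further young blocks of $\mathcal B$ restores independence. Altogether at most five blocks are deleted, and we have described an exchange. Its gain is at most $\tau$, whence
$$\begin{aligned}
\pi_\lambda(B)+\tau
&\ge\sum_{e\in T}\Bigl(\pi_\lambda(u_e+r_e,c(e))-\frac25\lambda(r_e-y_e)\Bigr)\\
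&>\sum_{e\in T}\Bigl(\frac{2y_e-1}5\lambda+\tau\Bigr).
\end{aligned}$$
Therefore
$$\pi_\lambda(B)>\frac\lambda5\sum_{e\in T}(2y_e-1).$$
As $\pi_\lambda(B)\le2\lambda/5$, neither $|T|=2$ nor $y_e\ge2$ is possible. So $Y_B$ contains at most one copy of a heavy element. If it contains one, then $\pi_\lambda(B)>\lambda/5$ and $B$ is of type II. Summing over the young blocks gives (11), and the first claim follows.

**The second claim.** Let $\lambda_0=0$, and let $\lambda_i=(1+\delta)^{i-1}\tau/\gamma$ for $i\ge1$. Put $D_0=f(E)$, and let $D_i$ be the deficit at the end of Step 3 at price $\lambda_i$. Then
$$2D_i\le\sum_{e\in S}m_e(\lambda_i).$$
For $i\ge1$ this is the first claim. For $i=0$ it follows from $f(E)\le\sum_{e\in S}f(e)$.

When the price rises, the profit of each block is at least the new value of the term of (1) that attained the maximum before the rise. These terms have slopes $n_B/2$, $(n_B+1)/2$ and $n_B$ for type I, type II and old blocks. By (2), $f(E)$ minus the sum of these slopes is the deficit. So raising the price from $\lambda_i$ to $\lambda_{i+1}$ increases the potential by at most $(\lambda_{i+1}-\lambda_i)D_i$.

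The initial potential is $\lambda_1D_0$, and every move lowers the potential by more than $\tau$. Hence, at price $\lambda=\lambda_j$,
$$\begin{aligned}
\Phi_\lambda(\mathcal B)+M\tau
&\le\sum_{i=0}^{j-1}(\lambda_{i+1}-\lambda_i)D_i\\
&\le\frac12\sum_{e\in S}\ \sum_{m=1}^{2f(e)}\ \sum_{i\ge0:\ \lambda_i\le t_mz_e}(\lambda_{i+1}-\lambda_i).
\end{aligned}$$
For $m\le2\gamma$, (5) gives $t_mz_e\ge3\tau a_\gamma>\lambda_1$. Thus the innermost sum telescopes to at most $(1+\delta)t_mz_e$. By (6),
$$\begin{aligned}
\Phi_\lambda(\mathcal B)+M\tau
&\le(1+\delta)\sum_{e\in S}R(f(e))\,z_e\\
&\le(1+\delta)R(\gamma)\Bigl(\sum_{e\in S}c(e)+\delta L\Bigr).
\end{aligned}$$
Every cover contains an element of cost at least $L$, so the second claim follows.

**The third claim.** Consider an independent family with $x(Q)$ copies of elements of $Q$, for each $Q\subseteq E$. The numbers
$$p(T)=\min_{Q\supseteq T}\bigl(f(Q)-x(Q)\bigr)$$
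can be computed in polynomial time by submodular function minimization [12]. Adding $n$ copies of $e$ gives nullity $\max\{0,n-p(\{e\})\}$. Adding $n_1$ copies of $e_1$ and $n_2$ copies of $e_2$ preserves independence exactly when
$$n_1\le p(\{e_1\}),\qquad n_2\le p(\{e_2\}),\qquad n_1+n_2\le p(\{e_1,e_2\}).$$
We enumerate the blocks to be deleted in an exchange and the elements to be added in either kind of move. Only the sizes of the new blocks remain to be chosen.

A new block of nonpositive profit is useless. By (3) and (5), $\pi_\lambda(n,z)\le0$ for $n\le z/\lambda-2/5$, and $\pi_\lambda(n,z)=n\lambda-z$ for $n\ge z/\lambda+2/5$. At most one integer lies strictly between these bounds. For each new block we try that integer and the range $n\ge z/\lambda+2/5$ separately.

In that range, one more copy raises the gain of an exchange by $\lambda$, and the gain of an insertion by at least $3\lambda/5$. So it suffices to make the total size as large as the constraints permit. This proves the third claim.

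**Completion of the proof.** Apply the first two claims to the cover $S_0$. Since $\Phi\ge0$, the second claim bounds the number of moves by
$$\frac{4R(\gamma)|E|L}{\tau}=\frac{12R(\gamma)|E|^2}{\delta}.$$
The family never has more than twice that many blocks. Once $\lambda>t_1(L+3\tau)$, we have $m_e(\lambda)=0$ for all $e\in S_0$, and the first claim forces $D_\lambda(\mathcal B)=0$. So the algorithm uses $O(\delta^{-1}\log(2|E|\gamma/\delta))$ prices. With the third claim, this gives the stated running time.

At termination $D_\lambda(\mathcal B)=0$. By (2), the sizes of the blocks sum to $f(E)$, so independence implies $f(X)=f(E)$. Also, there is no block of type I, and every block of type II has size one. For $n=1$ the second and third terms of (1) coincide. Hence every block has profit $n_B\lambda-c_B$, and $\Phi_\lambda(\mathcal B)=\sum_Bc_B$. The submodularity of $c$ and the second claim now give
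$$c(X)\le\sum_{B\in\mathcal B}c_B\le(1+\delta)^2R(\gamma)\sum_{e\in S}c(e).$$
Finally, $(1+\delta)^2R(\gamma)\le R(\gamma)+3\delta H(\gamma)\le R(\gamma)+\varepsilon$. Taking for $S$ an optimal cover that attains $\rho$ gives the approximation ratio. □

## 3 Min-power spanning tree in digraphs

We now apply the method to the example treated in [17]. An instance is a connected graph $G$ with vertex set $V$, $|V|\ge2$, and maximum degree $\Delta$. The two orientations of each edge have positive rational weights $w(uv)$ and $w(vu)$. The goal is a spanning tree $T$ of minimum *power*
$$\sum_{u\in V}\max\{w(uv):uv\in T\}.$$
Wan et al. obtained the ratio $2H(\Delta)$ by taking the stars of $G$ as the ground set. There may be exponentially many stars, so Theorem 2.1 does not directly give a polynomial running time. Its proof does.

**Theorem 3.1** *For every rational $0<\varepsilon\le1$, the problem has a deterministic $2(H(\Delta)-\sigma(\Delta)+\varepsilon)$-approximation whose running time is polynomial in the input size and $1/\varepsilon$.*

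*Proof* Give the star with center $v$ and nonempty leaf set $Q$ the cost
$$\max_{u\in Q}w(vu)+\sum_{u\in Q}w(uv).$$
The power of a tree is at most the total cost of any partition of its edges into stars. Conversely, following [17], root an optimal tree and join each vertex to its children. Every vertex is a center at most once and a leaf at most once. The resulting stars therefore cost at most twice the optimum.

Run RLS with stars as blocks, the size of a star being its number of edges. Use the graphic matroid, with repeated edges treated as parallel copies. Replace $f(E)$, $\gamma$ and $|E|$ by $|V|-1$, $\Delta$ and $|V|$. Let $L$ be the least number such that the edges with $w(uv)+w(vu)\le L$ connect $G$. Let $S_0$ be a spanning tree of such edges, viewed as one-edge stars.

The first two claims in the proof of Theorem 2.1 hold for every partition $S$ of a spanning tree into stars. For a star $e\in S$, take $K_e$ to be a copy of its edge set and put $f(e)=|K_e|$. Then $K$ is a base. Every nonempty subset of $K_e$ is a block of cost at most $c(e)$, so every move considered in that proof has at least the gain computed there. Also $|S|\le|V|$, and some star of $S$ costs at least $L$.

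Thus, after polynomially many moves and prices, the blocks form a spanning tree. Its power is at most $2(H(\Delta)-\sigma(\Delta)+\varepsilon)$ times the optimum.

It remains to find the moves. For each new star, enumerate its center $v$, its size $n$, one of the three terms of (1), and a bound $h$ among the weights of the arcs leaving $v$. Call a neighbor $u$ of $v$ *admissible* if $w(vu)\le h$. Evaluate the chosen term at the cost $h+\sum_{u\in Q}w(uv)$. The result is a constant minus $\kappa\sum_{u\in Q}w(uv)$, with $\kappa>0$. It never exceeds the true profit of a star with admissible leaves, and equals it for the right choices. So we give the leaf $u$ the weight $\kappa w(uv)$.

For an exchange, enumerate the deleted blocks and contract the remaining forest. We must choose prescribed numbers of edges from at most two lists of admissible edges, so that they form a forest of minimum weight. This is a weighted intersection of a graphic matroid and a partition matroid, which is solvable in polynomial time [12].

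For an insertion, the leaves must lie in distinct components of the forest of old blocks, none of them containing $v$. Keep only a lightest admissible leaf in each such component. The nullity is $n$ minus the number of components of the whole current forest that contain a chosen leaf but not $v$.

In each component of the current forest that avoids $v$ and has a kept leaf, subtract $2\lambda/5$ from the weight of one lightest kept leaf. Some optimal choice uses that leaf whenever it meets the component. Hence the $n$ kept leaves of smallest modified weight give the largest gain. □

Theorem 2.1 relies on the integrality of $f$, and it does not improve the unit-cost bounds of [4, 6]. The gap between its constant saving and the hardness bound of [16] remains.
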